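# Certifying Optimality in Dec-POMDPs: The Limits of Sequential Central Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential central planning replaces the doubly exponential backup of a decentralized partially observable Markov decision process with a series of cheap ones. This paper shows that the saving does not extend to planners that prove $\epsilon$-optimality with linear or semidefinite upper bounds. For each $\delta>0$ we construct one finite model, the same for all horizons, with three properties. First, a simultaneous planner certifies its optimal value with one stored point per step. Next, a sequential planner needs upper bounds of size $2^{H^{1-\delta}}$, where $H$ is the number of private histories, whereas listing all joint policies costs $2^{O(H)}$. This holds for every order of the agents and every interleaving of their histories. Finally, any smaller bound overestimates the reward of a step by $1-\delta$, although rewards lie in $[0,1]$. No complexity assumption is used. With a smaller error, four agents suffice to separate agent-by-agent planning from simultaneous planning.

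## 1 Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) describe teams whose members act on private observations. They are NEXP-hard to solve, even approximately (Bernstein et al. 2002; Rabinovich, Goldman, and Rosenschein 2003). Leading solvers hand the problem to a central planner that reasons about occupancy states (Dibangoye et al. 2016). Each backup of this planner maximizes over doubly exponentially many joint decision rules. Peralez et al. (2024) let the planner decide for one agent at a time, which makes a backup polynomial in the sizes of the occupancy state and the stored value function.

An $\epsilon$-optimal solver has two tasks. The **search problem** is to find a good policy, and the sequential $o$SARSA algorithm does this well in experiments. The **certification problem** is to show that no policy is much better, so that the solver can stop. Heuristic search does this by maintaining upper bounds. Peralez et al. caution that such algorithms may not fully benefit from their approach. One could still hope for a better representation of the bounds, a better order of the agents, or finer moves, such as one history at a time (Koops et al. 2023).

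This paper rules out all three remedies together, for all representations by linear or semidefinite programs. A sequential planner must hold a bound in the middle of a step, when only some decisions have been made. We exhibit a model in which that bound must be nearly as large as the set of all joint policies, wherever the middle falls. Between steps, a single point suffices. The doubly exponential cost thus moves from the backup into the value function.

Section 2 describes central planning under an arbitrary schedule of decisions. Section 3 defines certificates and states the results. Section 4 relates certificates to matrix factorizations, and Section 5 builds the model. Section 6 discusses earlier work and the scope of the results.

## 2 Central Planning Under a Schedule

This section puts simultaneous and sequential planning in a common form.

### 2.1 Multi-Agent Formulation

An $n$-agent Dec-POMDP $\mathtt M=(\mathtt X,\mathtt U,\mathtt Z,\mathtt p,\mathtt r)$ has finite sets of states, joint actions and joint observations, stationary dynamics and rewards, and an initial distribution. At step $t$, each agent maps its $t$ past observations to an action. Given a horizon $\ell$ and a discount $\gamma\in(0,1]$, let $\upsilon^*$ be the largest expected value of $\sum_{t<\ell}\gamma^t\mathtt r_{\mathtt x_t,\mathtt u_t}$. The dynamics are *passive* if $\mathtt p$ does not depend on the actions. Asymptotic notation treats $\mathtt M$ and $\gamma$ as fixed.

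### 2.2 Single-Agent Reformulation

**Definition 1.** A *slot* of step $t$ is a pair $(i,o^i)$ of an agent and one of its observation histories of length $t$. A *schedule* gives, for each step, an ordered partition of its slots into blocks. It is *simultaneous* if each step has one block, and *agent-wise* if each block consists of all slots of one agent. It is *sequential* if no block contains more than a third of the slots of its step.

The planner has one epoch $\tau$ per block, followed by a terminal epoch $\ell'$. A move $a$ assigns actions to the slots of the current block. An *occupancy state* is a distribution over triples $(\mathtt x,o,u)$. Here $o$ is a joint history, and $u$ lists the actions of those agents $i$ whose slot $(i,o^i)$ is already decided. Let $S_\tau$ be the simplex of these distributions, and let $s_0$ be the initial one.

The transition $T(s,a)$ appends the new actions to the lists. At the last block of step $t$, it also applies the dynamics and empties the lists, and $R(s,a)$ is $\gamma^t$ times the expected reward. At other blocks $R(s,a)=0$. Both maps are linear in $s$. Agent-wise schedules give the reformulation of Peralez et al.

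## 3 Certifying Near-Optimality

This section defines the object that a solver holds when it stops, and states how large it must be.

**Definition 2.** A *certificate* is a family of functions $\bar\upsilon_\tau\colon S_\tau\to\mathbb R\cup\{+\infty\}$ with $\bar\upsilon_{\ell'}\ge0$ and
$$\bar\upsilon_\tau(s)\ \ge\ R(s,a)+\bar\upsilon_{\tau+1}(T(s,a))\qquad\text{for all }\tau<\ell',\ s\in S_\tau,\ a. \tag{1}$$
Its *gap* is $\bar\upsilon_0(s_0)-\upsilon^*$, which is nonnegative.

A set has a *lift of order $r\ge1$* if it is an affine image of an affine slice of the cone of $r\times r$ positive semidefinite (psd) matrices. A certificate has *size* at most $K$ if each epigraph is a finite union of sets with lifts of total order at most $K$.

This covers maxima of planes, sums of such maxima, point sets, nonconvex piecewise linear functions, and values of linear or semidefinite programs. Coefficients may be arbitrary reals, and checking (1) is free of charge.

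Peralez et al. also record past actions in histories. Forgetting them is a linear map. Minimizing over its fibers turns any lower semicontinuous certificate on their states into one on ours, with no larger size or gap. Our lower bounds therefore apply to their convention too.

A *point-based solver* stores pairs $(s,v)$ at each epoch. It starts from the corners of $S_\tau$, valued by the underlying fully observable problem. A backup adds a pair $(s,v)$ with $v$ at least the right side of (1) for every $a$, evaluated on the lower convex envelope of the pairs stored at the next epoch. Any larger interpolation, such as the sawtooth rule, also qualifies.

**Lemma 1** (Proof in Appendix A.1). *After $k$ backups, the envelopes of a point-based solver form a certificate of size at most $k+2^{O(\ell)}$.*

We can now state the main result.

**Theorem 1** (Proof in Appendix D.2). *For every $\delta\in(0,1)$ there are a constant $t_0$ and a Dec-POMDP with at least four agents, $q$ observations per agent, passive dynamics and rewards in $\{0,1\}$, with the following properties for all $\ell$ and $\gamma$. Write $H_t=q^t$.*

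1. *The simultaneous schedule has a certificate of size $1$ and gap $0$. A point-based solver reaches gap $0$ with $\ell$ simultaneous backups.*
2. *For every sequential schedule, every certificate of size at most $K$ has gap at least*
$$(1-\delta)\sum_{t\in\mathcal T}\gamma^t,\qquad \mathcal T=\{t:\ t_0\le t<\ell,\ H_t^{1-\delta}\ge\log_2K\}.$$
3. *Every schedule has a certificate of size $2^{O(H_{\ell-1})}$ and gap $0$.*

Agent-wise schedules of this model are sequential. Up to $\delta$, neither parameter in part 2 can be improved. Part 3 limits the size, and the trivial bound of one unit of reward per step has gap at most $\sum_{t<\ell}\gamma^t$.

**Corollary 1** (Proof in Appendix D.3). *Take this model and any sequential schedule.*

1. *If $\gamma=1$, $\ell>t_0$ and $\epsilon<1-\delta$, a point-based solver needs at least $2^{q^{(1-\delta)(\ell-1)}}-2^{O(\ell)}$ backups to reach gap $\epsilon$.*
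2. *If $\gamma=1$, every certificate of size $2^{\mathrm{poly}(\ell)}$ has gap at least $(1-\delta)\ell-O(\log\ell)$.*
3. *Let $\gamma<1$, $\ell=\lceil\log_\gamma((1-\gamma)\epsilon)\rceil$ and $\theta=\log q/\log(1/\gamma)$. As $\epsilon\to0$, the least size that achieves gap $\epsilon$ lies between $2^{\Omega(\epsilon^{-(1-\delta)\theta})}$ and $2^{O(\epsilon^{-\theta})}$.*

The team in Theorem 1 grows as $\delta$ shrinks. The next result treats small teams.

**Theorem 2** (Proof in Appendix D.4).

1. *Theorem 1 holds with exactly four agents if part 2 is restricted to agent-wise schedules and the factor before the sum is replaced by a positive constant depending on $\delta$.*
2. *With passive dynamics and at most three agents, every agent-wise schedule has a certificate of size $2^{O(\ell)}$ and gap $0$.*
3. *There are $\epsilon>0$ and a two-agent Dec-POMDP, with dynamics that are not passive, for which gap $\epsilon$ at $\gamma=1$ requires size $2^{2^{\Omega(\ell)}}$ under every schedule.*

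## 4 From Certificates to Factorizations

This section shows that a small certificate must accept certain fictitious policies as if they were real.

Assume passive dynamics. Every policy then starts step $t$ in the same occupancy state $\mathtt s_t$. Hence $\upsilon^*=\sum_t\gamma^tv_t^*$, where $v_t^*$ is the best expected reward of step $t$. For a certificate with finite gap, define
$$v_t=\gamma^{-t}\big(\bar\upsilon(\mathtt s_t)-\bar\upsilon(\mathtt s_{t+1})\big),$$
where each state is evaluated at its own epoch. By (1), $v_t\ge v_t^*$, and
$$\text{gap}\ \ge\ \sum_{t<\ell}\gamma^t(v_t-v_t^*). \tag{2}$$

The *psd rank* of a matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(F(a)F'(a'))$ with psd factors of order $r$.

**Lemma 2** (Proof in Appendix A.2). *Fix an epoch inside step $t$. Let $J(a,a')$ be the expected reward of that step when $a$ fills the decided slots and $a'$ fills the others. If the certificate has size at most $K$, the matrix $[v_t-J(a,a')]$ has psd rank at most $2K$.*

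For $p,z\in\mathbb F_2^\nu$, let $\chi_p(z)=(-1)^{\langle p,z\rangle}$. Its degree is the Hamming weight $|p|$. A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on real functions of $z$ such that $\tilde{\mathbb E}1=1$, $|\tilde{\mathbb E}\chi_p|\le1$ for all $p$, and $\tilde{\mathbb E}h^2\ge0$ whenever $\deg h\le D$. For $\xi,\zeta\in(\mathbb F_2^b)^\nu$, let $\xi\cdot\zeta\in\mathbb F_2^\nu$ list the $\nu$ blockwise inner products.

**Lemma 3** (Proof in Appendix B). *Let $\tilde{\mathbb E}$ have degree $D$, let $b\ge12\nu/D$, and let $f\colon\mathbb F_2^\nu\to[0,1]$. If the matrix $[f(\xi\cdot\zeta)]$ has psd rank at most $r$, then $\tilde{\mathbb E}f\ge-2r2^{-\nu}$.*

Lemma 3 is a variant of the smoothing theorem of OpenAI (2026), and we do not claim it as new. We include a shortened version of that argument.

## 5 The Hard Dec-POMDP

This section overcomes two obstacles to applying the lemmas. One finite hidden chain must generate a hard problem at every step. That problem must also remain hard under every balanced division of the slots.

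### 5.1 A Parity System Generated Digit by Digit

Fix $d\ge4$ not divisible by $3$. Let
$$\Omega_t=\{I+3Y \bmod 3^{t+1}:\ Y\in(\mathbb Z/3^t)^{d\times d}\}.$$
This is a group of order $H_t=q^t$, with $q=3^{d^2}$. We identify its elements with histories by reading the base-3 digits of $Y$, least significant first.

Let $G_t$ be the subgroup of determinant $1$. The residues congruent to $1$ modulo $3$ form a group of order $3^t$, on which taking $d$-th powers is a bijection. Thus every $g\in\Omega_t$ is uniquely such a scalar times some $\bar g\in G_t$. In particular, $N_t=|G_t|=H_t^{1-1/d^2}$ is odd. Let $\Gamma$ be the group of matrices in $SL_d(\mathbb Z)$ congruent to $I$ modulo $3$.

**Lemma 4** (Proof in Appendix C). *There are matrices $h_1,\dots,h_\Delta\in\Gamma$, a subspace $\mathcal W\subseteq\mathbb F_2^{\Delta\times\Delta}$ of dimension $w\ge1$, a matrix $\beta\in\mathbb F_2^{\Delta\times\Delta}$, and constants $\eta_0,\eta_1>0$ with the following property. For any $t$, consider the equations*
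$$z_0(g)_{jk}+z_1(h_jgh_k)_{jk}=\beta_{jk}\qquad(g\in G_t;\ j,k\in[\Delta]) \tag{3}$$
*in tables $z_0,z_1\colon G_t\to\mathcal W$, written as a string $z$ of $\nu_t=2wN_t$ bits.*

1. *Every $z$ violates at least a fraction $\eta_0$ of the equations.*
2. *There is a pseudo-expectation of degree $D_t=\eta_1\nu_t$ that gives value $1$ to the indicator of every conjunction of at most $D_t$ equations.*

We use a standard consequence of property (T); see Bekka, de la Harpe, and Valette (2008).

**Fact 1.** *For $k\ge3$, finite-index subgroups of $SL_k(\mathbb Z)$ and the group $\mathbb Z^k\rtimes SL_k(\mathbb Z)$ have property (T). Consequently, for every $\mu>0$, each has arbitrarily long finite lists of elements, closed under inversion, whose averaging operator has norm at most $\mu$ on the mean-zero functions of every finite transitive set.*

Such a list consists of all words of one large length over a symmetric generating set containing the identity.

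The group $\mathbb Z^{d^2}\rtimes SL_{d^2}(\mathbb Z)$ acts transitively on each $\Omega_t$ by affine maps of $Y$. Let $\Pi$ be a list for this group with parameter $\mu$, and write $Pf(g)=\mathbb E_{\pi\in\Pi}f(\pi g)$.

### 5.2 States, Observations, Actions and Rewards

The model tests $m$ equations at each step. Test $c\in[m]$ has two *roles*, $(c,0)$ and $(c,1)$. A *casting* $\omega$ gives each of the $n$ agents a role and a map $\sigma_i\in\Pi$. Set $b=\lceil12/\eta_1\rceil$.

**Hidden choices.** Initially, nature draws a casting and, for each test, a map $\pi_c\in\Pi$ and a label $(j_c,k_c)\in[\Delta]^2$. All draws are uniform and independent. At each transition it draws one more uniform digit, which defines a uniform $g\in\Omega_t$ at step $t$. Put
$$g_{c,0}=\pi_cg,\qquad g_{c,1}=h_{j_c}\,g_{c,0}\,h_{k_c}.$$

**Observations.** An agent $i$ with role $(c,e)$ observes the digits of $\sigma_ig_{c,e}$.

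**States.** The map $g\mapsto h_jgh_k$ acts as $Y\mapsto h_jYh_k+(h_jh_k-I)/3$. Each agent therefore observes the digits of $\Lambda Y+\rho_0$, for one of finitely many integer affine maps. Given the carry $\rho_t$ and the new digit $y$, the equation $\rho_t+\Lambda y=y'+3\rho_{t+1}$ determines the observed digit $y'$ and the next carry. The division by $3$ keeps the carries bounded. The hidden state holds only the initial choices and the $n$ carries, so the state set is finite and independent of the horizon.

**Actions.** For every possible casting and each of the $w$ coordinates of $\mathcal W$, an action submits a first and a second vector in $\mathbb F_2^b$.

**Rewards.** Only submissions for the true casting count. For each role and coordinate, add the first vectors of the agents in that role, add their second vectors, and take the inner product of the two sums. This gives an answer $\alpha_{c,e}\in\mathcal W$. The reward is $1$ if
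$$(\alpha_{c,0}+\alpha_{c,1})_{j_ck_c}=\beta_{j_ck_c}\qquad\text{for every }c\in[m],$$
and $0$ otherwise.

Given a set $L$ of decided slots, call $(\omega,c,e,g')$ *split* if role $(c,e)$ has agents $i,i'$ under $\omega$ with $(i,\sigma_ig')\in L$ and $(i',\sigma_{i'}g')\notin L$.

**Lemma 5** (Proof in Appendix D.1). *At every step, $v_t^*\le(1-\eta_0)^m+m\mu$. If $L$ contains between one third and two thirds of the slots, then all $2m$ tuples $(\omega,c,e,g_{c,e})$ are split with probability at least $1-72m\mu^2-4m\exp(-n/(8m))$.*

Real policies thus earn almost nothing. Yet in the middle of any sequential schedule, almost every answer is shared between a past and a future decision. Lemmas 2 and 3 then force a small certificate to allow for the pseudo-expectation of Lemma 4, which passes the tests.

## 6 Discussion

The results limit the sequential approach as a way of proving near-optimality. They do not make simultaneous planning fast, since its few backups remain expensive. Nor do they bound the time $o$SARSA needs to find a good policy. In the model of Theorem 1, every policy is nearly optimal per step, and the cost lies in establishing this. The model's constants are very large, so it says nothing about current benchmarks. Orders that adapt to decisions made within a step, and bounds without small semidefinite lifts, remain open.

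Classical hardness results for Dec-POMDPs let the model grow, and they need complexity assumptions to exclude singly exponential algorithms. They also apply equally to both planning paradigms. Theorem 1 is unconditional, concerns a fixed model, and separates the two.

The closest lower bounds concern semidefinite formulations of constraint satisfaction problems. Lee, Raghavendra, and Steurer (2015) connected their size to pseudo-expectations. Exponential or nearly exponential bounds are due to Kothari and Lin (2026) and Pelleriti and Pokutta (2026), and to OpenAI (2026) for matching. These results use one prescribed division into rows and columns, and their instances are not generated by a fixed finite-state process. Our construction supplies finite-state generation and hardness under every balanced division, while keeping the exponent and the gap nearly optimal. Passing from a fixed division to all divisions is an old theme in communication complexity (Lam and Ruzzo 1992).

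Several ingredients are borrowed. Inequality (1) is the uniform improvability condition of heuristic search (Smith 2007). Lemma 2 adapts the factorization arguments of Yannakakis (1991) and Gouveia, Parrilo, and Thomas (2013). System (3) comes from quantum Tanner codes (Leverrier and Zémor 2022), which Hopkins and Lin (2022) showed to be hard for sums of squares. Golowich and Kaufman (2023) made such systems strongly explicit using groups of odd order and a parity argument, both of which we reuse. The counting in Appendix C follows Leverrier and Zémor and Dinur et al. (2023). The pseudo-expectation is that of Grigoriev (2001) and Schoenebeck (2008).

## References

- Bekka, B.; de la Harpe, P.; and Valette, A. 2008. *Kazhdan's Property (T)*. Cambridge University Press.
- Bernstein, D.; Givan, R.; Immerman, N.; and Zilberstein, S. 2002. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*
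- Dibangoye, J.; Amato, C.; Buffet, O.; and Charpillet, F. 2016. Optimally solving Dec-POMDPs as continuous-state MDPs. *JAIR*.
- Dinur, I.; Hsieh, M.-H.; Lin, T.-C.; and Vidick, T. 2023. Good quantum LDPC codes with linear time decoders. *STOC*.
- Fawzi, H.; Gouveia, J.; Parrilo, P.; Robinson, R.; and Thomas, R. 2015. Positive semidefinite rank. *Math. Program.*
- Golowich, L.; and Kaufman, T. 2023. NLTS Hamiltonians and strongly-explicit SoS lower bounds from low-rate quantum LDPC codes. arXiv:2311.09503.
- Gouveia, J.; Parrilo, P.; and Thomas, R. 2013. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*
- Grigoriev, D. 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.*
- Hopkins, M.; and Lin, T.-C. 2022. Explicit lower bounds against $\Omega(n)$-rounds of sum-of-squares. *FOCS*.
- Kalachev, G.; and Panteleev, P. 2023. Two-sided robustly testable codes. arXiv:2206.09973.
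- Koops, W.; Jansen, N.; Junges, S.; and Simão, T. 2023. Recursive small-step multi-agent A* for Dec-POMDPs. *IJCAI*.
- Kothari, P.; and Lin, A. 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
- Lam, T. W.; and Ruzzo, W. 1992. Results on communication complexity classes. *JCSS*.
- Lee, J.; Raghavendra, P.; and Steurer, D. 2015. Lower bounds on the size of semidefinite programming relaxations. *STOC*.
- Leverrier, A.; and Zémor, G. 2022. Quantum Tanner codes. *FOCS*.
- OpenAI. 2026. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.
- Pelleriti, N.; and Pokutta, S. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.
- Peralez, J.; Delage, A.; Castellini, J.; Cunha, R.; and Dibangoye, J. 2024. Optimally solving simultaneous-move Dec-POMDPs: The sequential central planning approach. arXiv:2408.13139.
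- Rabinovich, Z.; Goldman, C.; and Rosenschein, J. 2003. The complexity of multiagent systems: The price of silence. *AAMAS*.
- Schoenebeck, G. 2008. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*.
- Smith, T. 2007. *Probabilistic Planning for Robotic Exploration*. Ph.D. thesis, Carnegie Mellon University.
- Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *JCSS*.

# Supplementary Material

## A On Certificates

### A.1 Proof of Lemma 1

Adding pairs can only lower an envelope. Hence every pair $(s,v)$ added by a backup satisfies
$$v\ge\max_a\,[R(s,a)+\bar\upsilon_{\tau+1}(T(s,a))]$$
for the final envelopes. The corners satisfy it too, by the optimality equations of the fully observable problem. The right side is convex in $s$, so the inequality passes to convex combinations. This proves (1).

Each epigraph is the convex hull of the stored pairs plus a vertical ray. It has a diagonal lift with one entry per pair and one for the ray. There are $2^{O(\ell)}$ corners. ∎

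### A.2 Proof of Lemma 2

Let $\tau$ be the epoch. Let $\mathcal K$ be the set of $s\in S_\tau$ whose marginal on $(\mathtt x,o)$ is $\mathtt s_t$ and for which $\bar\upsilon_\tau(s)\le\bar\upsilon(\mathtt s_t)$. This is an affine slice of the epigraph. It is therefore a union of nonempty sets $\mathcal K_j$ with lifts of orders $r_j$, where $\sum_jr_j\le K$.

No reward is paid between the start of the step and $\tau$. By (1), $\mathcal K$ contains the state $s^a$ reached by each $a$.

Let $R_{a'}(s)$ be the undiscounted expected reward of completing $s$ by $a'$. It is linear in $s$, and $R_{a'}(s^a)=J(a,a')$. Completing any $s\in\mathcal K$ leads to $\mathtt s_{t+1}$, because the dynamics are passive. Thus (1) gives $v_t-R_{a'}\ge0$ on $\mathcal K$.

Restrict the lift of $\mathcal K_j$ to the smallest face of the psd cone containing its feasible set. This face is a psd cone of order at most $r_j$, and the restricted lift is strictly feasible. Semidefinite duality gives $F'_{j,a'}\succeq0$ and $c_{j,a'}\ge0$ such that
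$$v_t-R_{a'}(s)=\operatorname{tr}(FF'_{j,a'})+c_{j,a'}$$
whenever $F$ is a feasible preimage of $s\in\mathcal K_j$.

Give column $a'$ the block-diagonal factor with blocks $F'_{j,a'}\oplus c_{j,a'}$. For row $a$, choose $j$ with $s^a\in\mathcal K_j$ and a preimage $F$. Put $F\oplus1$ in block $j$ and zero elsewhere. The total order is at most $\sum_j(r_j+1)\le2K$. ∎

## B Proof of Lemma 3

A matrix with entries in $[0,1]$ and psd rank at most $r$ has a factorization of order $r$ with $F\preceq rI$ and $F'\preceq I$ (Fawzi et al. 2015, Corollary 6.8). Write $f(\xi\cdot\zeta)=\operatorname{tr}(F(\xi)F'(\zeta))$ in this way.

Let $\lambda=2^{b/2}$. For a matrix-valued function, let $\|\cdot\|$ be the root mean square of its Frobenius norm. Define
$$V_0=I_r,\qquad V_i(z)=\begin{pmatrix}V_{i-1}(z)\\(-1)^{z_i}\lambda^{-1/2}V_{i-1}(z)\end{pmatrix}.$$

We construct nonzero vectors $\zeta_1,\dots,\zeta_\nu$ and psd-valued functions $Z_i(\xi_{i+1},\dots,\xi_\nu)$ of order $2^ir$ such that $\|Z_i\|\le2^i\|F\|$ and, for all $z$,
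$$V_i(z)^\top Z_iV_i(z)=\mathbb E_{\xi_1,\dots,\xi_i}\big[F(\xi)\ \big|\ \langle\xi_l,\zeta_l\rangle=z_l\text{ for all }l\le i\big]. \tag{4}$$

**The inductive step.** Start with $Z_0=F$. Expand $Z_{i-1}$ in the characters of $\xi_i$. Its coefficients $\hat Z(\cdot)$ are functions of the remaining variables. By Parseval's identity, $\|\hat Z(0)\|\le\|Z_{i-1}\|$, and some $\zeta_i\ne0$ satisfies
$$\|\hat Z(\zeta_i)\|\le\|Z_{i-1}\|/\sqrt{\lambda^2-1}.$$

The two averages of $Z_{i-1}$ conditional on $\langle\xi_i,\zeta_i\rangle$ are $\hat Z(0)\pm\hat Z(\zeta_i)$. Write their psd square roots as $S\pm E$. Then
$$S^2+E^2=\hat Z(0),\qquad SE+ES=\hat Z(\zeta_i).$$
Set $U=(S\ \ \sqrt\lambda E)$ and $Z_i=U^\top U$. Since $UV_i(z)=(S+(-1)^{z_i}E)V_{i-1}(z)$, identity (4) follows.

To bound the norm, we use the argument behind the Powers–Størmer inequality. Let $u$ be a unit eigenvector of $E$ with eigenvalue $e$. From $S\pm E\succeq0$ we get $u^\top Su\ge|e|$, so $|u^\top\hat Z(\zeta_i)u|\ge2e^2$. Summing squares over an eigenbasis gives $\|E^2\|_F\le\frac12\|\hat Z(\zeta_i)\|_F$. Therefore
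$$\|Z_i\|=\|UU^\top\|=\|\hat Z(0)+(\lambda-1)E^2\|\le2\|Z_{i-1}\|.$$

**Applying the pseudo-expectation.** The final matrix $Z=Z_\nu$ is constant, and
$$\operatorname{tr}Z\le(2^\nu r)^{1/2}\cdot2^\nu r^{3/2}=2^{3\nu/2}r^2.$$
By (4), $f(z)=\|h(z)\|_F^2$, where $h(z)=Z^{1/2}V_\nu(z)F'(\zeta)^{1/2}$. The matrix $V_\nu(z)$ stacks the blocks $\lambda^{-|p|/2}\chi_p(z)I_r$. Hence
$$\sum_p\lambda^{|p|}\|\hat h(p)\|_F^2\le\operatorname{tr}Z,\qquad \sum_p\|\hat h(p)\|_F^2=\mathbb Ef\le1.$$

Expand $\tilde{\mathbb E}f=\sum_{p,p'}\langle\hat h(p),\hat h(p')\rangle\,\tilde{\mathbb E}\chi_{p+p'}$. The terms with $|p|,|p'|\le D$ have a nonnegative sum. By Cauchy–Schwarz, the others total at most
$$2\sum_p\|\hat h(p)\|_F\sum_{|p'|>D}\|\hat h(p')\|_F\ \le\ 2\cdot2^\nu(\lambda^{-D}\operatorname{tr}Z)^{1/2}$$
in absolute value. Since $\lambda^D\ge2^{6\nu}$, this is at most $2r2^{-\nu}$. ∎

## C Proof of Lemma 4

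### C.1 Codes and Squares

For linear codes $C_1,C_2\subseteq\mathbb F_2^\Delta$, let $C_1\otimes C_2$ consist of the matrices with columns in $C_1$ and rows in $C_2$. Let $C_1\boxplus C_2=(C_1^\perp\otimes C_2^\perp)^\perp$. Its elements are the sums $x'+x''$ in which $x'$ has columns in $C_1$ and $x''$ has rows in $C_2$. The pair is *$\kappa$-product-expanding* if every $x\in C_1\boxplus C_2$ has such a decomposition with
$$|x|\ge\kappa\Delta\,(\#\text{nonzero columns of }x'+\#\text{nonzero rows of }x'').$$
Nonzero words of $C_1$ and $C_2$ then have weight at least $\kappa\Delta$.

**Fact 2** (Kalachev and Panteleev 2023, Theorem 1, applied to a random pair and its duals). *There is $\kappa\in(0,1]$ such that, for all large $\Delta$, there are codes $C_1,C_2$ of dimension $\lfloor\Delta/2\rfloor$ for which both $(C_1,C_2)$ and $(C_1^\perp,C_2^\perp)$ are $\kappa$-product-expanding.*

Put $\eta=\kappa^2/152$. Take a list $h_1,\dots,h_\Delta\in\Gamma$ from Fact 1 with parameter $\eta$, long enough that Fact 2 applies and $\kappa\Delta\ge4$.

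Fix $t$, and write $G=G_t$ and $N=N_t$. Reduction maps $SL_d(\mathbb Z)$ onto $SL_d(\mathbb Z/3^{t+1})$, so it maps $\Gamma$ onto $G$. For $S,S'\subseteq G$ of size at most $\eta N$, the expander mixing lemma gives
$$\#\{(g,j):g\in S,\ h_jg\in S'\}\le\Delta\Big(\tfrac{|S||S'|}N+\eta\sqrt{|S||S'|}\Big)\le\eta\Delta(|S|+|S'|). \tag{5}$$
The same holds for right multiplication.

Call $(g,j,k)\in Q=G\times[\Delta]^2$ a *square*. Its four corners are the *vertices* $(h_j^egh_k^{e'},e,e')$ for $e,e'\in\{0,1\}$. Such a vertex has type $ee'$. It is *even* if $e=e'$, and *odd* otherwise.

A vertex $v$ lies on exactly one square of each label $(j,k)$. A vector $x\in\mathbb F_2^Q$ therefore has a *view* $x|_v$, which is a $\Delta\times\Delta$ matrix. Row $j$ at $(g,0,e')$ and row $j$ at $(h_jg,1,e')$ consist of the same squares. We call this row an *edge* joining the two vertices. Likewise, column $k$ is an edge joining $(g,e,0)$ to $(gh_k,e,1)$. Each square has four edges as its sides, and each edge has exactly one odd endpoint.

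Let $\mathcal W=C_1\otimes C_2$. Let $\mathcal B\subseteq\mathbb F_2^Q$ be spanned by the copies of $\mathcal W$ placed on the views of even vertices. Let $\operatorname{syn}(x)$ count the odd vertices $v$ with $x|_v\notin C_1\boxplus C_2$. An even view and an odd view meet in whole rows or whole columns, so $\operatorname{syn}$ vanishes on $\mathcal B$.

### C.2 Expansion of Small Sets

**Lemma 6.** *Let $c_0=33\Delta^2/\kappa$. If $|x|\le\eta N$, then $x+\mathcal B$ contains a vector of weight at most $c_0\operatorname{syn}(x)$. The same holds after exchanging even with odd vertices and both codes with their duals.*

*Proof.* The two statements are symmetric, so we prove the first.

A *labeling* $y$ puts a word of $C_2$ on each row edge and a word of $C_1$ on each column edge. An edge is *active* if its word is nonzero. Let $y_v$ be the sum of the words at $v$. Let $y_{ee'}\in\mathbb F_2^Q$ be the sum of $y_v$ over vertices of type $ee'$. The sum of all words is then $y_{01}+y_{10}$. Call a square *faulty* if this sum is $1$ there.

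At each odd vertex with $x|_v\in C_1\boxplus C_2$, use product expansion to choose words with $y_v=x|_v$. Use zero words at the other odd vertices. There are at most $2|x|/(\kappa\Delta)\le\eta N/2$ active edges. Both $|x+y_{01}|$ and the number $E$ of faulty squares are at most $\Delta^2\operatorname{syn}(x)$.

A *flip* at $v$ adds the rows and the columns of one matrix in $\mathcal W$ to the edges at $v$. It preserves the faulty squares. It leaves $y_{01}$ unchanged if $v$ is odd, and changes it by an element of $\mathcal B$ if $v$ is even. Apply flips as long as they reduce the number of active edges.

Let $Y$ be the final number of active edges, and let $\deg v$ be the number at $v$. Any two decompositions of $y_v$ differ by a flip, so product expansion gives
$$|y_v|\ge\kappa\Delta\deg v\qquad\text{for every }v. \tag{6}$$
The coset $x+\mathcal B$ contains a vector of weight at most $\Delta Y+\Delta^2\operatorname{syn}(x)$. It remains to prove $\Delta Y\le32E/\kappa$.

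Let $O$ count the pairs of a square and an active side whose opposite side is also active. Apply (5) to the active edges of each row index and each column index. This gives $O\le2\eta\Delta Y$.

Call $v$ *heavy* if $\deg v\ge\kappa\Delta/4$, and put $W=\sum_{v\text{ heavy}}\deg v$. There are at most $8Y/(\kappa\Delta)\le\eta N$ heavy vertices. Applying (5) to the four pairs of adjacent types shows that at most $16\eta Y/\kappa$ edges join two heavy vertices.

First consider an active edge with no heavy endpoint. There are at least $Y-W$ such edges. Its word is $1$ on at least $\kappa\Delta$ squares, each of which is faulty or has another active side. Fewer than $\kappa\Delta/2$ of them have an active side adjacent to this edge. Hence
$$\tfrac12\kappa\Delta(Y-W)\le4E+O. \tag{7}$$

Next consider a heavy vertex $v$ and a square on which $y_v$ is $1$. Exactly one of its two sides at $v$, say $vu$, carries a $1$. So the square is faulty, or the side opposite $vu$ is active, or its other side at $u$ is active. For a given edge $vu$, the last case covers at most $\min(\deg u,\Delta)$ squares. Summing (6) over heavy $v$, and distinguishing whether $u$ is heavy, gives
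$$\kappa\Delta W\le4E+2O+\tfrac14\kappa\Delta W+32\eta\Delta Y/\kappa. \tag{8}$$

Together, (7) and (8) yield
$$\tfrac12\kappa\Delta Y\le8E+38\eta\Delta Y/\kappa=8E+\tfrac14\kappa\Delta Y,$$
as required. ∎

### C.3 The Two Properties

Let $\beta$ have one nonzero column, taken from $C_1$. Then $\beta\in C_1\boxplus C_2$. However, $\beta\notin\mathcal W$, because it has a row of weight $1$. Regard $\beta$ also as a vector on $Q$ that depends only on the label. System (3) reads $Az=\beta$, where $A$ has image $\mathcal B$.

**Every table violates many equations.** The vector $Az+\beta$ has zero syndrome. If its weight were at most $\eta N$, Lemma 6 would give an exact solution $z'$ of (3). Summing (3) over $g$, and using that $N$ is odd, would give
$$\beta=\sum_gz_0'(g)+\sum_gz_1'(g)\in\mathcal W.$$
This is false. Part 1 follows with $\eta_0=\eta/\Delta^2$.

**The pseudo-expectation.** The block of $A^\top x$ at an even vertex $v$ vanishes exactly when $x|_v\in C_1^\perp\boxplus C_2^\perp$. Copies of $C_1^\perp\otimes C_2^\perp$ at odd vertices are orthogonal to all vectors of zero syndrome, including $\mathcal B$ and $\beta$. The second statement of Lemma 6 therefore gives:

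$(*)$ If $|x|\le\eta N$, some $x'$ has $A^\top x'=A^\top x$, $\langle x',\beta\rangle=\langle x,\beta\rangle$ and $|x'|\le c_0|A^\top x|$.

Call $p$ *derivable* if $p=A^\top x$ for some witness $x$ with $|x|\le\eta N/2$. In that case set $\tilde{\mathbb E}\chi_p=(-1)^{\langle x,\beta\rangle}$, and otherwise set $\tilde{\mathbb E}\chi_p=0$. Applying $(*)$ to the sum of two witnesses shows that this is well defined.

Let $D=\eta N/(4c_0)$, which is a fixed multiple of $\nu_t$. For vectors of weight at most $D$, write $p\sim p'$ if $p+p'$ is derivable. Suppose $p\sim p'\sim p''$. Then $(*)$ shortens the sum of the two witnesses to weight at most $2c_0D=\eta N/2$. Thus $p\sim p''$, and the signs multiply.

The moment matrix $[\tilde{\mathbb E}\chi_{p+p'}]$ is therefore block diagonal over the equivalence classes. In the class of $p_0$, its entries are $\tilde{\mathbb E}\chi_{p+p_0}\cdot\tilde{\mathbb E}\chi_{p'+p_0}$. It is psd, so $\tilde{\mathbb E}$ has degree $D$.

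Finally, the indicator of a conjunction of at most $D$ equations is the average of $(-1)^{\langle x,\beta\rangle}\chi_{A^\top x}$ over all $x$ supported on those equations. Each term has pseudo-expectation $1$. ∎

## D Proofs of the Main Results

### D.1 Proof of Lemma 5

Fix a joint decision rule and a casting. The answer $\alpha_{c,e}$ is then a function of $g_{c,e}$ alone. Let $f_c(g')$ be the probability, over its label, that test $c$ passes when $g_{c,0}=g'$. On each coset of $G_t$, the two answer functions are tables for (3). Hence $\mathbb Ef_c\le1-\eta_0$.

The expected reward is $\mathbb E_g\prod_cPf_c(g)$. Each factor lies in $[0,1]$ and is within $\mu$ of its mean in $L^1$. Replacing the factors by their means one at a time proves the first claim.

For the second, let $\phi(g')$ be the fraction of agents $i$ with $(i,g')\in L$. Its mean lies in $[1/3,2/3]$ and its variance is at most $1/4$. By Chebyshev's inequality, $P\phi(g')\in[1/4,3/4]$ for all but a fraction $36\mu^2$ of the points $g'$.

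Fix such a point and a role. Agents are cast independently. The probability that no agent $i$ of that role has $(i,\sigma_ig')\in L$ is therefore at most
$$\exp(-nP\phi(g')/(2m))\le\exp(-n/(8m)).$$
The same bound holds for the complement of $L$. Each $g_{c,e}$ is uniform and independent of the casting. A union bound over the $2m$ roles completes the proof. ∎

### D.2 Proof of Theorem 1

Choose $d$ as in Section 5.1 with $1/d^2\le\delta$. Then choose $m$, then $\mu$, then $n\ge4$, so that
$$(1-\eta_0)^m+m\mu\le\delta/2,\qquad 72m\mu^2+4m\exp(-n/(8m))\le\delta/4.$$
Choose $t_0$ so that $D_t\ge2mw$ and $4\cdot2^{-N_t}\le\delta/4$ for all $t\ge t_0$.

**Parts 1 and 3.** Give each reachable state its optimal value, and every other state the value $+\infty$. This is a certificate of gap $0$ whose epigraphs have one ray per reachable state. Under any schedule, their number at an epoch is at most the number of joint policies, which is $2^{O(H_{\ell-1})}$. Under the simultaneous schedule, only $\mathtt s_t$ is reachable at step $t$. Backing up $\mathtt s_{\ell-1},\dots,\mathtt s_0$ in this order computes the exact values.

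**Part 2.** We may assume that the gap is finite. Fix $t\in\mathcal T$, so that $K\le2^{N_t}$. By Lemma 5, $v_t^*\le\delta/2$. In view of (2), it suffices to prove $v_t\ge1-\delta/2$. We may assume $v_t\le1$.

Take the first epoch of step $t$ at which the decided set $L$ contains at least a third of the slots. Since the schedule is sequential, $L$ contains at most two thirds. For each split tuple $(\omega,c,e,g')$, fix agents $i,i'$ as in its definition.

Let $\xi,\zeta\in(\mathbb F_2^b)^{\nu_t}$, with blocks indexed by the bits of $(z_0,z_1)$. Define actions as follows, for every split tuple.

- At slot $(i,\sigma_ig')$, the first vectors for $\omega$ are the $w$ blocks of $\xi$ indexed by $z_e(\bar g')$.
- At slot $(i',\sigma_{i'}g')$, the second vectors for $\omega$ are the corresponding blocks of $\zeta$.

All other submitted vectors are zero. A slot and a casting determine the role and $g'$, so these instructions do not conflict. The actions on $L$ depend only on $\xi$, and the remaining actions depend only on $\zeta$.

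Write $z=\xi\cdot\zeta$. A split role answers $z_e(\bar g_{c,e})$, and any other role answers $0$. The expected reward is thus a function $\Phi(z)$. It is an average, over nature's choices, of indicators that each depend on at most $2mw$ bits.

Each indicator is its own square and has degree at most $D_t$, so its pseudo-expectation is nonnegative. When all roles are split, it is the indicator of at most $m$ equations of (3), because $\overline{h_jgh_k}=h_j\bar gh_k$. Its pseudo-expectation is then $1$. Lemma 5 gives $\tilde{\mathbb E}\Phi\ge1-\delta/4$.

By Lemma 2, the matrix $[v_t-\Phi(\xi\cdot\zeta)]$ has psd rank at most $2K$. In particular, $v_t-\Phi$ takes values in $[0,1]$. Lemma 3 and $\nu_t\ge2N_t$ now give
$$v_t\ \ge\ \tilde{\mathbb E}\Phi-4K2^{-\nu_t}\ \ge\ 1-\delta/2. \tag{9}$$
∎

### D.3 Proof of Corollary 1

For part 1, a gap below $1-\delta$ forces $\ell-1\notin\mathcal T$; now apply Lemma 1. For part 2, $\mathcal T$ omits only $O(\log\ell)$ steps.

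For part 3, let $t$ be the largest integer with $(1-\delta)\gamma^t>\epsilon$. For small $\epsilon$ we have $t_0\le t<\ell$, and gap $\epsilon$ forces $t\notin\mathcal T$. Both $H_t$ and $H_{\ell-1}$ are $\Theta(\epsilon^{-\theta})$. Parts 2 and 3 of Theorem 1 give the two bounds. ∎

### D.4 Proof of Theorem 2

**Four agents.** Use the model of Section 5.2 with $1/d^2\le\delta$, $n=4$, $m=1$, and $\Pi$ containing only the identity. Parts 1 and 3 of Theorem 1 hold as before.

There are $16$ castings. Actions have a separate component for each, so $v_t^*$ is the average of their optimal rewards. Each of these is at most $1-\eta_0$ by Lemma 4.

Consider the epoch at which two agents have decided. In four castings, each role has one decided and one undecided agent. For these, use the submissions of Appendix D.2. For the other twelve, use fixed optimal submissions. The resulting $\Phi$ satisfies $\tilde{\mathbb E}\Phi\ge v_t^*+\eta_0/4$. Either $v_t>1$ or the first inequality in (9) applies. In both cases, $v_t-v_t^*\ge\eta_0/8$ for all large $t$ with $K\le2^{N_t}$. Apply (2).

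**Three agents.** Define the bounds of step $t$ as follows, with value $+\infty$ wherever none is specified.

- Before the first agent, assign $\mathtt s_t$ its optimal value.
- Before the second, assign that same number to the convex hull of the reachable states. This hull is a linear image of a product of simplices, one per history of the first agent.
- Before the third, assign the optimal value to every state with marginal $\mathtt s_t$. This is a constant plus a sum, over the third agent's histories, of a maximum of linear functions, one per action.

Each epigraph has a linear description of size $2^{O(\ell)}$ with auxiliary variables. Inequality (1) is immediate at the first and third epochs. At the second it holds on reachable states, and it extends to their hull because the third bound is convex. For two agents omit the middle bound, and for one agent keep only the first.

**Two agents.** Nature draws one hidden label $(j,k)$. The agents observe the digits of $g$ and $h_jgh_k$, respectively. A digit arrives only after each odd step, and the other observations are blank.

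At step $2t$, each agent submits $w$ vectors of $\mathbb F_2^b$, which the state stores. At step $2t+1$, each submits $w$ more, and the inner products form its answer. The reward is $1$ if the two answers pass the test, and the state then forgets the vectors.

The occupancy state at each even step is independent of the policy. Define $v_t$ as the decrease of the bound from step $2t$ to step $2t+2$. Apply the proof of Lemma 2 to this pair of steps, with $\tau$ at the start of step $2t+1$ and with a marginal that ignores the stored vectors. Every schedule has this epoch.

Let the first submissions encode $\xi$ and the second encode $\zeta$. Then $\Phi$ is the fraction of satisfied equations, so $\tilde{\mathbb E}\Phi=1$ for large $t$. Lemma 3 gives $v_t\ge1-4K2^{-\nu_t}$, while the optimal reward of the pair is at most $1-\eta_0$. Taking $t=\lfloor\ell/2\rfloor-1$, a gap of at most $\eta_0/2$ requires
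$$K\ge\eta_02^{\nu_t}/8=2^{2^{\Omega(\ell)}}.$$
∎
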